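# Approximability of the Quadratic Knapsack Problem with I.I.D. Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quadratic knapsack instances whose quadratic profits are non-negative, independent and identically distributed. The distribution may depend on the number $n$ of items. The weights, the capacity and the non-negative linear profits are arbitrary, but independent of the quadratic profits. We prove that all such instances can be approximated within one absolute constant in polynomial time, with any prescribed probability below 1.

For profits in $[0,1]$ we obtain sharper ratios, provided that the expected optimum grows faster than the maximum number $L$ of items that fit. A polynomial time algorithm which knows the distribution then achieves asymptotically the ratio $4/3+\varepsilon$. If moreover $L/\ln n\to\infty$, then $4/3$ can be replaced by an explicit constant below $1.062$ (numerically $1.041$). Both constants are best possible for incremental algorithms, which pack items irrevocably and read only the profits of packed items.

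**Keywords:** quadratic knapsack problem, random instances, approximation algorithms, densest subgraph

## 1 Introduction

An instance of the quadratic knapsack problem (QKP) consists of a capacity $c$ and $n$ items with weights $0<w_i\le c$, linear profits $p_i\ge0$ and quadratic profits $P_{ij}=P_{ji}\ge 0$. The task is to solve

$$(QKP)\qquad \max\ \sum_{i=1}^n p_ix_i+\sum_{1\le i<j\le n}P_{ij}x_ix_j\qquad\text{s.t.}\quad\sum_{i=1}^n w_ix_i\le c,\quad x\in\{0,1\}^n .$$

The known worst-case guarantees are weak. Taylor (2016) gave an $O(n^{2/5+\varepsilon})$-approximation. For the densest-$k$ subgraph problem, which is the case of unit weights and 0-1 profits, Bhaskara et al. (2010) obtained $O(n^{1/4+\varepsilon})$. Under the hidden clique assumption no constant ratio is possible (Alon et al., 2011).

In computational studies, however, heuristics come very close to the optimum. Most of these studies follow Gallo et al. (1980) and draw the profits independently. Schauer (2016) showed that this may explain their success. If the profits are i.i.d. on $[0,1]$ with constant positive mean, the weights lie in $[0,1]$ and the capacity is proportional to $n$, then packing the lightest items is asymptotically optimal. He therefore proposed test instances with a hidden clique.

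This leaves open whether the easiness is caused by the customary parameters or by i.i.d. profits as such. A generator could use small capacities, vanishing densities, heavy tails or weights on many scales. Such changes do defeat the lightest items. For unit weights, $c=\lfloor\sqrt n\rfloor$ and profits given by the random graph $G(n,2/n)$, their expected value is at most 1, whereas the optimum is at least $c-1$ with high probability.

We show that no choice of parameters produces instances that are hard to approximate beyond a constant. Let $L$ be the maximum number of items that fit.

- One absolute approximation ratio is attainable for all profit distributions, weights and capacities, with any prescribed probability below 1 (Theorem 2).
- If all profits lie in $[0,1]$ and the expected optimum grows faster than $L$, an algorithm that knows the distribution attains asymptotically the ratio $4/3+\varepsilon$. If also $L/\ln n\to\infty$, the gap drops below $6.2\%$ (Theorems 3 and 4).
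- The two constants in the previous statement are optimal for incremental algorithms (Theorem 5).

Our absolute ratio is large. We do not know whether $4/3$ is attainable for all distributions, for example when the optimum is only of order $L$. Theorem 5 is not a lower bound for all polynomial time algorithms.

### 1.1 Asymptotic results for random graphs and matrices

Burkard and Fincke (1985) gave conditions under which all feasible solutions of a random optimization problem have asymptotically the same value. Schauer's theorem rests on this phenomenon. Our interest is in the cases where it fails.

The closest earlier results concern cardinality constraints and particular distributions. For constant $p$ the greedy algorithm finds a clique of half the maximum size in $G(n,p)$ (Grimmett and McDiarmid, 1975). Gamarnik and Li (2018) showed that an incremental greedy procedure reaches $2\sqrt2/3$ of the optimum for the largest $k\times k$ submatrix of a Gaussian matrix, when $k$ grows slowly. Bhamidi et al. (2025) proved that this is optimal for online algorithms and raised the question of other distributions. From these works we take the idea of inspecting fresh candidates in every round.

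With arbitrary weights the items are no longer symmetric, and we have no formula for the optimum. We therefore compare the algorithm with the optimum directly. A mutual information bound, in the spirit of Russo and Zou (2016), and the orientation argument of Hakimi (1965) distribute the optimal value among the single items. The resulting loads satisfy the inequalities of Landau (1953) for the scores of a tournament. From these inequalities we construct a random order in which each item recovers most of its share.

## 2 Asymptotic analysis

We need the following special case of the bounds of Boucheron et al. (2000) for self-bounding functions.

**Theorem 1.** *Let $X_e\in[0,1]$ be independent, and let $Z$ be the maximum of finitely many sums $b_E+\sum_{e\in E}X_e$ with constants $b_E\ge0$. Then $\operatorname{Var}Z\le \mathbb EZ$, and for $t>0$*
$$\mathbb P[Z\ge \mathbb EZ+t]\le\exp\left(-\frac{t^2}{2\mathbb EZ+2t/3}\right).$$

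We also use standard properties of the relative entropy $D(Q\|\nu)$. It is convex in $Q$. Relative to a product measure it is at least the sum of the relative entropies of the marginals. For every function $g$ and every event $E$,
$$\mathbb E_Q\,g\le D(Q\|\nu)+\mathbb E_\nu(e^g-1),\tag{1}$$
$$Q(E)\ln\frac1{\nu(E)}\le D(Q\|\nu)+\ln2 .\tag{2}$$

Throughout, the $P_{ij}$ are i.i.d. with law $\nu$ on $[0,\infty)$ and mean $\mu$. All other data are fixed. If they are random but independent of the $P_{ij}$, we condition on them. We write $f(S)$ and $w(S)$ for the value and the weight of a set $S$, $Z^*$ for the optimum and $Z^A$ for the value found by an algorithm. Let
$$\Phi=\max_ip_i+\max\Big\{\sum_{ij\in F}P_{ij}\ :\ F\text{ is a forest on a feasible set of items}\Big\}.$$
In a feasible set, the profits involving any one item add up to at most $\Phi$. In particular $Z^*\le L\Phi$.

An algorithm is *incremental* if it packs items one at a time, never removes one, and reads $P_{ij}$ only after $i$ or $j$ has been packed. Finally let
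$$\xi(u)=\inf_{\theta>0}\frac{1+u(e^\theta-1)}{\theta},\qquad \kappa=\inf_{m>0}\ \frac{1}{\xi(m)}\int_0^1\xi(2mt)\,dt .$$

**Theorem 2.** *There is an absolute constant $K$ with the following property. For every $\eta>0$ there is a deterministic polynomial time algorithm, which does not know $\nu$, such that for all $n$, $w$, $p$, $c$ and every law $\nu$ on $[0,\infty)$*
$$\mathbb P[Z^*\le KZ^A]\ge1-\eta .$$

**Theorem 3.** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a randomized incremental polynomial time algorithm, which is given $\nu$, such that for all $n$, $w$, $p$, $c$ and every law $\nu$ on $[0,1]$*
$$\mathbb EZ^A\ge\left(\tfrac34-\varepsilon\right)\mathbb EZ^*-C_\varepsilon(1+\mathbb E\Phi).$$
*If $L\ge C_\varepsilon\ln n$, then $\frac34$ can be replaced by $\kappa$.*

**Theorem 4.** *Consider a sequence of such instances with all profits in $[0,1]$ and $\mathbb EZ^*/L\to\infty$. (This holds in particular if $\mu L\to\infty$.) For every $\varepsilon>0$ the algorithm of Theorem 3, run with sufficient accuracy, satisfies for all large $n$*
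$$\mathbb P\left[Z^*\le\left(\tfrac43+\varepsilon\right)Z^A\right]\ge1-\varepsilon .$$
*If $L/\ln n\to\infty$, then $\frac43$ can be replaced by $1/\kappa$.*

**Remark 1.** We have $1/\kappa\le2/(e\ln2)<1.062$. Indeed, by the exponential series the expression minimized in $\xi$ is jointly log-convex in $(\ln u,\ln\theta)$. Hence $\ln\xi$ is convex and non-decreasing in $\ln u$. For every $m$ there is thus an $a\ge0$ with $\xi(u)\ge\xi(m)(u/m)^a$ for all $u>0$. This gives $\kappa\ge\min_{a\ge0}2^a/(1+a)=(e\ln2)/2$. Numerical integration gives $1/\kappa\approx1.041$, but no proof depends on this value.

### 2.1 The algorithm

In Sections 2.1–2.5 the law $\nu$ lives on $[0,1]$, and $1/\varepsilon$ is a large integer. The letter $C$ denotes constants depending only on $\varepsilon$, while the constants in $O(\varepsilon)$ are absolute. Since $Z^*\le L\Phi$, we may assume $L\ge8\varepsilon^{-6}$.

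We round the $P_{ij}$ down to multiples of $n^{-2}$. This changes every objective value by less than 1 and does not increase $\Phi$. From now on $\nu$ is the rounded law, which the algorithm receives as a table of probabilities.

Call item $i$ *small* if $w_i\le\varepsilon^3c$. Put $d=\varepsilon^2L$ and
$$u_j=\big\lfloor\max\{\varepsilon L,\ (1-5\varepsilon)jd\}\big\rfloor\qquad(0\le j<\varepsilon^{-2}).$$
Distinguishing $j<1/\varepsilon$ and $j\ge1/\varepsilon$ we get
$$\varepsilon L/2\le u_j\le L,\qquad u_j\ge(1-7\varepsilon)t\quad\text{for }jd\le t<(j+1)d.\tag{3}$$

Let $\nu_j$ be the law of a sum of $u_j$ independent profits. For $h=1,\dots,\varepsilon^{-2}$ consider the following linear program. Here $i$ ranges over the small items, $0\le j<h$, and $g$ ranges over the support of $\nu_j$.
$$
\begin{aligned}
(LP_h)\qquad\max\ &\sum_{i,j,g}(p_i+g)\,x_{ijg}\\
\text{s.t. }\ &0\le x_{ijg}\le z_{ij}\,\nu_j(g),\qquad\sum_jz_{ij}\le1,\\
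&\sum_{i,j,g}w_ix_{ijg}\le(1-3\varepsilon)c,\\
&\sum_{j'<j}\sum_{i,g}x_{ij'g}\ge(1-3\varepsilon)(j-1)d\qquad(0\le j<h).
\end{aligned}
$$
These programs have polynomial size, and $LP_1$ is feasible. Let $V$ be the largest of their optimal values and $(x,z)$ a corresponding solution. We round it online, as is customary for ex ante relaxations (see e.g. Alaei, 2014).

1. Pack the set $S_0$ of the $\lfloor\varepsilon L\rfloor$ lightest items. Note that $w(S_0)\le\varepsilon c$.
2. Independently assign each small item $i$ to at most one phase, namely to phase $j$ with probability $z_{ij}$.
3. For $j=0,\dots,h-1$ treat the items $i$ of phase $j$ in turn. The *gain* $G_i$ is the sum of the profits between $i$ and the first $u_j$ packed items. For $i\in S_0$, draw $G_i$ independently from $\nu_j$ instead. If $G_i=g$, accept $i$ with probability $x_{ijg}/(z_{ij}\nu_j(g))$. Pack an accepted item unless it is already packed.

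The algorithm stops early if an accepted item does not fit, or if fewer than $u_j$ items are packed when phase $j$ begins. For the analysis, the remaining items then make their decisions with independently drawn gains.

Let $Y_i=p_i+G_i$ for accepted $i\notin S_0$, let $Y_i=p_i$ for accepted $i\in S_0$, and let $Y_i=0$ otherwise. Put $Y=\sum_iY_i$. Without an early stop we have $Z^A\ge Y$.

**Lemma 1.** *The $Y_i$ are independent and $\mathbb EY\ge V-4\varepsilon\,\mathbb EZ^*$. An early stop has probability at most $\varepsilon$, and $\mathbb EZ^A\ge(1-\varepsilon)\mathbb EY$.*

*Proof.* No profit is read twice. Given the phases and the past, each gain of phase $j$ therefore has law $\nu_j$. So the triples (phase, gain, decision) of different items are independent, and $i$ is accepted in phase $j$ with gain $g$ with probability $x_{ijg}$. The omitted gains of $S_0$ have expectation at most $\varepsilon L^2\mu$. This is at most $4\varepsilon\,\mathbb EZ^*$, because $\mathbb EZ^*\ge\mu\binom L2$.

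Fix a small item $i$. Let $E_i$ be the event that the accepted items other than $i$ weigh at most $(1-\varepsilon-\varepsilon^3)c$, and that at least $u_j$ of them precede phase $j$ whenever $u_j>|S_0|$. This event is independent of $Y_i$ and excludes an early stop.

The weight has variance at most $\varepsilon^3c^2$, so the first condition fails with probability at most $\varepsilon/2$. If $u_j>|S_0|$, then $j>1/\varepsilon$. The expected number $M$ of items accepted before phase $j$ is then at least $(1-4\varepsilon)jd$. Hence $M\ge\varepsilon L$ and $u_j\le(1-\varepsilon)M$. By Chebyshev's inequality the condition for $j$ fails with probability at most $M/(\varepsilon M-1)^2\le4/(\varepsilon^3L)$. Summing over $j$ gives $\mathbb P[E_i]\ge1-\varepsilon$. Finally $Z^A\ge\sum_iY_i\mathbf 1_{E_i}$. □

### 2.2 Distributing the optimum among the items

Let $Z_h$ be the best value of a feasible set $S$ of small items with $(h-1)d\le|S|\le hd$, for those $h\le\varepsilon^{-2}$ for which such a set exists. A feasible set contains fewer than $\varepsilon^{-3}$ items that are not small, so $Z^*\le\max_hZ_h+\varepsilon^{-3}\Phi$. By Theorem 1,
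$$\mathbb E\max_hZ_h\le\max_h\mathbb EZ_h+(\varepsilon^{-2}\,\mathbb EZ^*)^{1/2}.$$
Hence we can fix $h$ with
$$\mathbb EZ_h\ge(1-\varepsilon)\mathbb EZ^*-C(1+\mathbb E\Phi).\tag{4}$$

Let $S$ be a random set attaining $Z_h$, and let $\alpha_i=\mathbb P[i\in S]$. For $i\in S$ let $M_i$ be the largest profit between $i$ and another item of $S$, or 0 if there is none. With consistent tie breaking the maximizing pairs form a forest. Thus $\sum_{i\in S}M_i\le2\Phi$.

Put $s_0=\lceil\log_2n\rceil+1$. For every $i$ with $\alpha_i>0$ we split the event $\{i\in S\}$ into $s_0$ parts by increasing value of $M_i$, using auxiliary randomness for ties. Part $s<s_0$ has probability $\alpha_i2^{-s}$, and part $s_0$ has probability $\alpha_i2^{1-s_0}$. We call $v=(i,s)$ a *type* and write $w_v=w_i$ and $p_v=p_i$. Let $X_v$ be the indicator of the corresponding part, $a_v$ its probability, and $\ell_v$ the largest value of $M_i$ on it. Put
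$$H_v=\ln(e/a_v),\qquad y_v(x)=x\,\mathbf 1\{x\le\ell_v\}.$$

For $s<s_0$ we have $M_i\ge\ell_v$ on part $s+1$, which has probability at least $a_v/2$. For $s=s_0$ we have $a_v\ell_v\le1/n$. Together with the feasibility of $S$ this gives
$$\sum_va_v\ell_v\le4\,\mathbb E\Phi+1,\qquad\sum_va_vw_v\le c.\tag{5}$$

For a set $U$ of types let $N_U=\sum_{v\in U}X_v$. The next lemma makes each type responsible for $m_v$ pairs whose profits have law $Q_v$.

**Lemma 2.** *There are numbers $m_v\in[0,n]$ and laws $Q_v$ such that, with $\gamma_v=m_v\,\mathbb E_{Q_v}y_v$:*

*(a) $\mathbb EZ_h=\sum_va_v(p_v+\gamma_v)$;*

*(b) $m_vD(Q_v\|\nu)\le H_v$ for every $v$;*

*(c) $\sum_{v\in U}a_v(m_v+\frac12)\ge\frac12\mathbb EN_U^2$ for every $U$, with equality for the set of all types.*

*Proof.* Consider the pairs $e=\{v,v'\}$ of types with $b_e=\mathbb P[X_v=X_{v'}=1]>0$. Such types belong to different items $i,j$. Let $Q_e$ be the law of $P_{ij}$ given $X_v=X_{v'}=1$, and let $D_e=D(Q_e\|\nu)$.

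Fix $U$ and write $X_U=(X_v)_{v\in U}$. At most one type of each item is present. By convexity, and then by the inequality for marginals,
$$\sum_{e\subseteq U}b_eD_e\le\sum_{i<j}\mathbb E\,D\big(\mathrm{law}(P_{ij}\mid X_U)\,\big\|\,\nu\big)\le\mathbb E\,D\big(\mathrm{law}(P\mid X_U)\,\big\|\,\mathrm{law}(P)\big).$$
The right-hand side is the mutual information of $X_U$ and the profit matrix $P$. It is at most the entropy of $X_U$, and hence at most $\sum_{v\in U}a_vH_v$.

This holds for every $U$. By the max-flow min-cut theorem we can therefore split each amount $b_eD_e$ between the two ends of $e$ so that $v$ receives at most $a_vH_v$ in total. Let $\sigma_{ev}$ be the share of $v$, so that $\sigma_{ev}+\sigma_{ev'}=1$. Define
$$a_vm_v=\sum_{e\ni v}\sigma_{ev}b_e,\qquad a_vm_vQ_v=\sum_{e\ni v}\sigma_{ev}b_eQ_e,$$
with $Q_v=\nu$ if $m_v=0$.

Convexity gives (b). The expected quadratic profit of $S$ is the sum over $e$ of $b_e$ times the mean of $Q_e$. Since $Q_e$ lives on $[0,\ell_v]$ for $v\in e$, this gives (a). Finally
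$$\sum_{v\in U}a_vm_v\ge\sum_{e\subseteq U}b_e=\mathbb E\binom{N_U}2,$$
with equality for the set of all types. Adding $\frac12\mathbb EN_U$ gives (c). □

### 2.3 Ordering the items

An item packed at position $t$ can use only $t$ pairs. We look for random positions that fill the available range evenly and are good for every type simultaneously. The following construction is a martingale coupling, related to those of Beiglböck and Juillet (2016).

**Lemma 3.** *Let finitely many $a_v,\bar m_v>0$ be given, and let $k=\sum_va_v$. Assume that*
$$\sum_{v\in U}a_v\bar m_v\ge\frac12\Big(\sum_{v\in U}a_v\Big)^2\tag{6}$$
*for every $U$, with equality for the full index set. Then there are random variables $T_v$ such that $\sum_va_v\,\mathrm{law}(T_v)$ is Lebesgue measure on $[0,k]$, and for every $v$ and every concave $g$*
$$\mathbb Eg(T_v)\ge\int_0^1g(2\bar m_vt)\,dt .\tag{7}$$

*Proof.* We treat the indices by non-decreasing $\bar m_v$. We keep a remaining density $r$ on $[0,k]$ and a cutoff $b$, initially $r=1$ and $b=0$.

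For the next index $v$ we choose $b'\ge b$ such that $r$, restricted to $[0,b']$, has mass at least $a_v$ and mean $\bar m_v$. We give $T_v$ the density proportional to this restriction, subtract $a_v$ times this density from $r$, and set $b=b'$. The step multiplies $r$ on $[0,b']$ by a constant in $[0,1)$. Hence $r$ stays non-negative and non-decreasing, and it vanishes at the end.

To see that $b'$ exists, define $\beta$ by $\int_0^\beta r=a_v$.

- If $\beta\le b$, the mean of $r$ on $[0,b]$ is the previous value of $\bar m$, which is at most $\bar m_v$.
- If $\beta>b$, the mass already used and the restriction of $r$ to $[0,\beta]$ add up to Lebesgue measure on $[0,\beta]$. Its mass is $\beta$ and its first moment is $\beta^2/2$. Applying (6) to $v$ and its predecessors shows that the mean of $r$ on $[0,\beta]$ is at most $\bar m_v$.

By the equality in (6), the mean of $r$ on $[0,k]$ is a weighted average of the remaining values of $\bar m$. It is thus at least $\bar m_v$. By continuity a suitable $b'\in[\max\{b,\beta\},k]$ exists.

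Now $T_v$ has a non-decreasing density on $[0,b']$ and mean $\bar m_v$. So $b'\le2\bar m_v$, and the distribution function $F$ of $T_v$ is convex on $[0,b']$ with $F(0)=0$. Consequently $F(t)-t/(2\bar m_v)$ is first non-positive and then non-negative on $[0,2\bar m_v]$, and its integral is zero. Since $g'$ is non-increasing, integration by parts gives (7). □

We apply the lemma with $\bar m_v=m_v+\frac12$ and one dummy type, which compensates for the fluctuation of $|S|$. Let $N_0=hd-|S|\in[0,d]$ and define
$$a_0=\mathbb EN_0,\qquad a_0\bar m_0=\mathbb E\big[N_0|S|+N_0^2/2\big].$$
The dummy is omitted if $a_0=0$. By Lemma 2(c), the left-hand side of (6) is at least $\frac12\mathbb EN_U^2$ for a set $U$ of real types, and at least $\frac12\mathbb E(N_U+N_0)^2$ after adding the dummy. Jensen's inequality gives (6). For the full set equality holds, because $|S|+N_0=hd$ is constant. We obtain positions $T_v\in[0,hd]$.

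These positions define a solution of $LP_h$. Item $i$ chooses the type $v=(i,s)$ with probability
$$\pi_v=(1-\varepsilon)\frac{a_v}{\alpha_i}+\frac{\varepsilon}{s(s+1)} .$$
These probabilities add up to at most 1. The item then draws $T_v$, enters phase $j_v=\lfloor T_v/d\rfloor$ and draws a gain from $\nu_{j_v}$. It is accepted if the gain lies in the top fraction
$$q_v=(1-3\varepsilon)a_v/\pi_v\le1$$
of this law, with ties broken at random. Let $z_{ij}$ and $x_{ijg}$ be the resulting probabilities.

Type $v$ is chosen and accepted with probability $(1-3\varepsilon)a_v$, so the weight constraint follows from (5). The accepted mass before phase $j$ is at least $(1-3\varepsilon)(jd-a_0)\ge(1-3\varepsilon)(j-1)d$. The solution is therefore feasible.

Let $\psi_v(u)$ be the mean of the top fraction $q_v$ of a sum of $u$ independent profits. We have shown
$$V\ge(1-3\varepsilon)\sum_va_v\big(p_v+\mathbb E\psi_v(u_{j_v})\big).\tag{8}$$

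### 2.4 The gain of a single item

From $a_v\le2^{1-s}$ we get $s+1\le2H_v$, and so $q_v\le4eH_v^2e^{-H_v}/\varepsilon$. Hence there is an $H_0\ge1/\varepsilon$, depending only on $\varepsilon$, such that
$$q_v\le e^{-(1-\varepsilon)H_v}\qquad\text{whenever }H_v>H_0.\tag{9}$$
In this subsection we fix a type with $\gamma_v>0$ and drop the index $v$.

**Lemma 4.** *Let $u$ be an integer, $0\le u'\le u$ a real number and $Q$ a law with $u'D(Q\|\nu)\le H$. Then*
$$\psi(u)\ge(1-4\varepsilon)\,u'\,\mathbb E_Qy-C\ell .$$

*Proof.* If $H\le H_0$, apply (1) to $g=\varepsilon y/\ell$. Since $e^g-1\le(1+\varepsilon)g$, we get $u'\mathbb E_Qy\le\ell H_0/\varepsilon+(1+\varepsilon)u\mu$. The claim follows from $\psi(u)\ge u\mu$.

Let $H>H_0$. Put $u''=\lfloor(1-3\varepsilon)u'\rfloor$, and let $X$ be the sum of $y$ over $u''$ coordinates. Under $Q^{\otimes u''}$ it has mean $\zeta=u''\mathbb E_Qy$ and variance at most $\ell\zeta$. By Chebyshev's inequality the event
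$$E=\{X\ge(1-\varepsilon)\zeta-\ell/\varepsilon^2\}$$
has probability at least $1-\varepsilon$ under this law. By (2),
$$\ln\frac1{\nu^{\otimes u''}(E)}\le\frac{(1-3\varepsilon)H+\ln2}{1-\varepsilon}\le(1-\varepsilon)H .$$
By (9), a sum of $u$ profits thus reaches $(1-\varepsilon)\zeta-\ell/\varepsilon^2$ with probability at least $q$. Finally $\zeta\ge(1-3\varepsilon)u'\mathbb E_Qy-\ell$. □

For the constant $\kappa$ we use the Chernoff function
$$\chi(u)=\inf_{\theta>0}\frac{H+uM(\theta)}\theta,\qquad M(\theta)=\mathbb E_\nu(e^{\theta y}-1).$$
It is non-negative, non-decreasing and concave. By (1) and Lemma 2(b) we have $\gamma\le\chi(\bar m)$. For $u>0$ the infimum is attained at the unique $\theta$ with $H=u(\theta M'(\theta)-M(\theta))$, and then $\chi(u)=uM'(\theta)$.

**Lemma 5.** *(a) If $u\ge H/\varepsilon^2$ is an integer, then $\psi(u)\ge(1-6\varepsilon)\chi(u)-C\ell$.*

*(b) $\int_0^1\chi(2\bar mt)\,dt\ge\kappa\,\chi(\bar m)$.*

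*Proof.* (a) Let $\theta$ be the minimizer. Jensen's inequality for $z\mapsto z\ln z-z+1$, applied to $z=e^{\theta y}$, gives
$$\varepsilon^2\ge\theta M'-M\ge(1+M)\ln(1+M)-M\ge\frac{M^2}{2+M}.$$
So $M\le2\varepsilon$. The law $dQ=e^{\theta y}d\nu/(1+M)$ satisfies $u\,\mathbb E_Qy=\chi(u)/(1+M)$ and
$$D(Q\|\nu)=\frac{\theta M'}{1+M}-\ln(1+M)\le\frac{\theta M'-M}{1+M}\le\frac Hu .$$
Now apply Lemma 4 with $u'=u$.

(b) We show that the worst case is a single positive profit value. Let $\theta_0$ be the minimizer for $u=\bar m$. The ratio $M'(\theta_0)/M(\theta_0)$ is a weighted average of the strictly increasing function $x/(1-e^{-\theta_0x})$ over the positive values $x$ of $y$. Hence there are $x_0,\lambda>0$ such that $M_1(\theta)=\lambda(e^{\theta x_0}-1)$ has the same value and derivative as $M$ at $\theta_0$.

We claim that $M\ge M_1$ on $(0,\infty)$. If $y$ takes only one positive value, then $M=M_1$. Otherwise $x_0$ is smaller than the largest value of $y$, so $M-M_1$ is positive for large $\theta$. It is a finite sum of exponentials $e^{\theta x}$ in which only $x=0$ and $x=x_0$ can have negative coefficients. The coefficients, ordered by $x$, thus change sign at most three times. By Laguerre's rule (see Jameson, 2006), the number of sign changes bounds the number of real zeros counted with multiplicity. The zero at 0 and the double zero at $\theta_0$ exhaust this number, and the claim follows.

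Replacing $M$ by $M_1$ in the definition of $\chi$ gives $\chi(u)\ge x_0H\,\xi(\lambda u/H)$. Equality holds for $u=\bar m$, because $\theta_0$ is then the minimizer on both sides. The definition of $\kappa$ yields (b). □

### 2.5 Profits in the unit interval

*Proof of Theorem 3.* Let $\gamma_v>0$. By (3) and Lemma 2(b) we can apply Lemma 4 with $u=u_{j_v}$, $Q=Q_v$ and $u'=(1-7\varepsilon)\min\{T_v,m_v\}$. By (7),
$$\mathbb E\min\{T_v,m_v\}\ge\int_0^1\min\{2\bar m_vt,\bar m_v\}\,dt-\frac12\ge\frac34m_v-\frac12 .$$
Therefore, with $r=\frac34$,
$$\mathbb E\psi_v(u_{j_v})\ge(r-O(\varepsilon))\gamma_v-C\ell_v.\tag{10}$$
For $\gamma_v=0$ this is trivial.

Now let $L\ge C\ln n$ with $C$ large. If $a_v\ge n^{-3}$, then $H_v\le\varepsilon^2u_j$ for all $j$. By (3) and concavity, $\chi(u_{j_v})\ge(1-7\varepsilon)\chi(T_v)$. By (7) and Lemma 5(b), $\mathbb E\chi(T_v)\ge\kappa\gamma_v$. So Lemma 5(a) gives (10) with $r=\kappa$. There are at most $n^2$ types and $\gamma_v\le n$. Hence the types with $a_v<n^{-3}$ contribute at most 1 to $\sum_va_v\gamma_v$.

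In both cases we insert (10) into (8) and use Lemma 2(a), (4) and (5). This gives
$$V\ge(r-O(\varepsilon))\,\mathbb EZ^*-C(1+\mathbb E\Phi).\tag{11}$$
Lemma 1 and a rescaling of $\varepsilon$ complete the proof. □

*Proof of Theorem 4.* Here $\Phi\le L$ and $Z^*\le L^2$. So $L\to\infty$, and the last term of (11) is $o(\mathbb EZ^*)$. By Lemma 1, $\mathbb EY\ge(r-O(\varepsilon))\mathbb EZ^*$ for large $n$. The $Y_i$ are independent and at most $L+1$, so
$$\operatorname{Var}Y\le(L+1)\mathbb EY=o\big((\mathbb EY)^2\big).$$
Thus $Y/\mathbb EY\to1$ in probability, and $Z^*/\mathbb EZ^*\to1$ in probability by Theorem 1. Finally $Z^A\ge Y$ with probability at least $1-\varepsilon$. Rescaling $\varepsilon$ gives the claim. □

### 2.6 Arbitrary profit distributions

For Theorem 2 we use two procedures that do not need to know $\nu$. The first one *completes* a feasible set $B$. Let
$$Z^B=f(B)+\max\Big\{\sum_{i\in S}\Big(p_i+\sum_{j\in B}P_{ij}\Big)\ :\ S\cap B=\emptyset,\ w(S)\le c-w(B)\Big\}.$$
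The usual 2-approximation for the linear knapsack problem yields a feasible solution of value at least $\max\{f(B),Z^B/2\}$.

**Lemma 6.** *Let $\nu$ be a law on $[0,1]$ and let $B$ consist of the $\lfloor L/2\rfloor$ lightest items. Then $\mathbb EZ^*\le K_1(\mathbb EZ^B+\mathbb E\Phi+1)$ for an absolute constant $K_1$.*

*Proof.* Fix $\varepsilon$ so small that the factor of $\mathbb EZ^*$ in (11) is at least $\frac12$ for $r=\frac34$. As before we may assume that $L$ is large and that the profits are rounded. It suffices to prove $V\le48\,\mathbb EZ^B$.

The items of $B$ contribute at most $\sum_{i\in B}p_i+|B|L\mu\le12\,\mathbb Ef(B)$ to $V$.

For the other items let $x_i=\sum_{j,g}x_{ijg}$. Let $\Psi(u,x)$ be the maximum of $\mathbb E[G\mathbf 1_E]$, where $G$ is a sum of $u$ profits and $E$ is a randomized event of probability $x$. This function is non-decreasing and subadditive in $u$. Since $u_j\le L\le3|B|$, item $i$ contributes at most $x_ip_i+3\Psi(|B|,x_i)$ to $V$.

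Mark a small item $i\notin B$ with probability $\frac18$ if $\sum_{j\in B}P_{ij}$ lies in the top fraction $x_i$ of its law. The marks are independent and their expected weight is at most $c/8$. For each $i$, with probability at least $\frac12$ the other marked items weigh at most $c/4$. In that case all marked items fit together with $B$, because $w(B)\le c/2$. Therefore
$$\mathbb E[Z^B-f(B)]\ge\frac1{16}\sum_{i\notin B}\big(x_ip_i+\Psi(|B|,x_i)\big),$$
and the claim follows. □

The second procedure adapts the greedy method of Khuller et al. (1999).

**Lemma 7.** *For every instance, a feasible solution of value at least $\Phi/33$ can be found in polynomial time.*

*Proof.* Let $\Phi_0$ be the forest term of $\Phi$. Since we can pack the best single item, it suffices to reach $\Phi_0/32$.

A *star* $(j,J)$ has a centre $j$, a set $J\not\ni j$ of leaves and cost $w_j+w(J)\le c$. For a collection $\mathcal S$ of stars let
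$$g(\mathcal S)=\sum_i\max\{P_{ij}:(j,J)\in\mathcal S,\ i\in J\},$$
where an empty maximum is 0. This function is monotone and submodular, and the items occurring in $\mathcal S$ have value at least $g(\mathcal S)/2$. Root an optimal forest and split its edges by the parity of their depth. One half is a collection of total cost at most $c$ with $g$-value $g^*\ge\Phi_0/2$.

Starting from the empty collection, repeatedly add a star whose ratio of marginal gain to cost is at least half of the best ratio. Stop when the total cost reaches $c$ or no gain is possible. Each step increases one of the $n$ maxima, so there are at most $n^2$ steps.

While $g<g^*/2$, the best ratio is at least $g^*/(2c)$ by submodularity. Hence in the end $g\ge g^*/4$. The last star is feasible, and so is the union of the earlier ones. One of the two has value at least $g^*/16\ge\Phi_0/32$.

It remains to find the stars. For a fixed centre the marginal gain is additive over the leaves. Sort the items that fit together with the centre by gain per weight, and try all fitting prefixes and all single items. In the fractional relaxation the best ratio occurs at a fitting prefix or at cost exactly $c$. In the latter case the longest fitting prefix or the next item carries at least half of the gain. □

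*Proof of Theorem 2.* Let $b=\lceil1/\eta\rceil$ and let $n_0=n_0(\eta)$ be large. Call an item *tiny* if $w_i\le c/(2b)$. A feasible set contains fewer than $2b$ other items. The algorithm returns the best of the following solutions:

- the completions of all feasible sets of at most $n_0+2b$ items;
- the completion of the set $B$ of Lemma 6, formed in the subinstance of tiny items;
- the solution of Lemma 7.

If the number $n'$ of tiny items is at most $n_0$, the result is optimal. Let $n'>n_0$, and let $Z'$ be the optimum over the tiny items. Completing the non-tiny part of an optimal solution recovers at least half of the profits that involve this part. Hence $Z^*\le2Z^A+Z'$.

Choose $t\ge0$ with $\mathbb P[P_{12}>t]\le(n')^{-3/2}\le\mathbb P[P_{12}\ge t]$. For large $n_0$, with probability at least $1-\eta/2$ the following two statements hold among the tiny items.

- The pairs with profit above $t$ form a forest. Indeed, the expected number of cycles is $O((n')^{-3/2})$.
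- There are $b$ disjoint pairs with profit at least $t$. To see this, split the items into $b$ groups of nearly equal size. Each group contains such a pair with probability tending to 1.

Let $\hat Z$, $\hat Z^B$ and $\hat\Phi$ refer to the tiny items with quadratic profits $\min\{P_{ij},t\}$. The two statements give $Z'\le\hat Z+\Phi$ and $\hat\Phi\ge bt$.

If $t=0$, then $\hat Z\le Z^\emptyset\le2Z^A$. Otherwise scale all profits so that $t=1$. By Theorem 1, with probability at least $1-\eta/2$ each $Z\in\{\hat Z,\hat Z^B,\hat\Phi\}$ satisfies
$$|Z-\mathbb EZ|\le\sqrt{6b\,\mathbb EZ}\le\tfrac12\mathbb EZ+3b .$$
Lemma 6, applied to the truncated law, now gives
$$\hat Z\le\tfrac32K_1\big(2\hat Z^B+2\hat\Phi+13b\big)+3b .$$
Since $b\le\hat\Phi\le\Phi\le33Z^A$ and $\hat Z^B\le2Z^A$, the theorem follows. □

## 3 QKP-Instances

We first relate the results to the test instances of the literature. Then we give instances on which the constants of Theorem 4 are attained.

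### 3.1 Instances from the literature

After scaling, Theorem 4 applies to the instances of Gallo et al. (1980) and to the densest-$k$ subgraph instances of Pisinger et al. (2007), for every capacity with $L\to\infty$. Their density $\delta$ may also tend to zero as long as $\delta L\to\infty$. For constant density and linear capacity, the ratio 1 of Schauer (2016) remains the stronger statement.

Theorem 2 needs none of these conditions. It also covers dispersion instances with exponentially distributed distances. Euclidean dispersion instances and hidden clique instances have dependent profits and are not covered.

### 3.2 Extremal instances

**Theorem 5.** *Let $\varepsilon>0$. For each of the following statements there is a sequence of instances with unit weights, zero linear profits, i.i.d. 0-1 quadratic profits and $\mu L\to\infty$, on which it holds for every incremental algorithm, regardless of running time.*

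*(a) $\mathbb P[Z^A\le(\frac34+\varepsilon)Z^*]\to1$.*

*(b) $L/\ln n\to\infty$ and $\mathbb P[Z^A\le(\kappa+\varepsilon)Z^*]\to1$.*

*Proof.* The profits form a random graph $G(n,p)$, and $c=L=k$. Record in row $j$ of a $k\times n$ table the profits between the $j$-th packed item and the items that are still unpacked. None of them has been read before this item is packed. If we fill the remaining cells independently, the table is therefore i.i.d. Bernoulli with parameter $p$. The item packed in position $j+1$ gains the sum of the first $j$ entries of its column.

(a) Let $\delta>0$ be small and let $p$ be a constant with $\ln(1/p)>2/\delta$. Put $\ell=\ln n/\ln(1/p)$ and $k=\lfloor(2-\delta)\ell\rfloor$. The clique number of $G(n,p)$ is $(2+o(1))\ell$ with high probability (Grimmett and McDiarmid, 1975). Thus $Z^*=\binom k2=(2-O(\delta))\ell^2$.

The probability that some column sum exceeds $(1+\delta)\ell$ is at most $n2^kp^{(1+\delta)\ell}\to0$. Hence with high probability
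$$Z^A\le\sum_{j<k}\min\{j,(1+\delta)\ell\}\le\big(\tfrac32+O(\delta)\big)\ell^2 .$$

(b) Fix an $m$ for which the quotient defining $\kappa$ is at most $\kappa+\varepsilon/2$. Put $N=\ln n$, $k=\lfloor N^2\rfloor$ and $p=2mN/k$. The exponential Markov inequality, with the minimizing $\theta$ from the definition of $\xi$, gives for $j\ge1$
$$\mathbb P\big[\mathrm{Bin}(j,p)\ge(1+\delta)N\xi(2mj/k)\big]\le n^{-1-\delta}.$$
We take a union bound over all columns and all $j<k$. Since $\xi$ is increasing, for every $\delta>0$ we get with high probability
$$Z^A\le(1+\delta)\,kN\int_0^1\xi(2mt)\,dt .$$

By Theorem 1 it remains to show that $\mathbb EZ^*\ge(\xi(m)-o(1))kN$. As in Frieze (1990), we combine a weak second moment bound with concentration.

Fix $x$ with $m<x<\xi(m)$. Taking $\theta=\ln(x/m)$ in the definition of $\xi$ shows that $I=x\ln(x/m)-x+m<1$. Let $q=px/m$. For a set $R$ of $r$ items let $e(R)$ be its number of edges. Let $\Lambda_R$ be the likelihood ratio of edge probability $q$ against edge probability $p$ inside $R$. Call $R$ *regular* if $|e(R)-q\binom r2|\le\delta kN$. The relative entropy per pair is $(2I+o(1))N/k$. So for regular $R$ with $r\le k$,
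$$\ln\Lambda_R\le(I+o(1))\,r^2N/k+O(\delta kN)\le rN+O(\delta kN),\tag{12}$$
where the implied constants depend only on $m$ and $x$.

Call a $k$-set *good* if all its subsets are regular. Let $W$ be the average of $\Lambda_S\mathbf 1\{S\text{ good}\}$ over all $k$-sets $S$. Under edge probability $q$, a $k$-set fails to be good with probability at most $2^ke^{-\Omega(\delta^2kN)}$. Hence $\mathbb EW\to1$.

If $S\cap S'=R$ has $r$ elements, then by (12)
$$\mathbb E\big[\Lambda_S\Lambda_{S'}\mathbf 1\{S,S'\text{ good}\}\big]\le\mathbb E\big[\Lambda_R^2\mathbf 1\{R\text{ regular}\}\big]\le n^re^{O(\delta kN)}.$$
Two random $k$-sets share $r$ elements with probability at most $(k^2/n)^r$. Since $k\ln k=o(kN)$, we obtain $\mathbb EW^2\le e^{O(\delta kN)}$. The Cauchy–Schwarz inequality now yields
$$\mathbb P[Z^*\ge(x-2\delta)kN]\ge\mathbb P[W>0]\ge e^{-O(\delta kN)} .$$

Suppose that $\mathbb EZ^*\le(x-\beta)kN$ along a subsequence, for some $\beta>0$. For $2\delta<\beta$, Theorem 1 bounds the same probability by $\exp(-(\beta-2\delta)^2kN/(3x))$. This is a contradiction for small $\delta$. Letting $x$ tend to $\xi(m)$ completes the proof. □
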